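# A Classification of Regularizers for Efficient Encrypted Policy Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract—** Relative-entropy regularization makes value iteration linear when the dynamics are deterministic and the cost is undiscounted. It has therefore been proposed for policy synthesis over fully homomorphic encryption. We determine which formulations admit efficient synthesis, meaning circuits of polynomial size and polylogarithmic multiplicative depth. The answer covers every closed convex regularizer on a fixed finite action set, including those that model actuation noise. Three classes are efficient, for every discount factor: no regularization, no choice of policy, and regularizers whose curvature matches that of entropy up to polylogarithmic factors. No other regularizer is efficient, unless the nonuniform NC hierarchy collapses on infinitely many input lengths. In particular, discounting is harmless, whereas a fixed slip probability, or any $\alpha$-divergence other than relative entropy, destroys efficiency.

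## I. INTRODUCTION

Model-based reinforcement learning (RL) turns a model of an environment into a policy. Fully homomorphic encryption (FHE) lets an untrusted server do this without seeing the model. A central cost is the multiplicative depth of the computation. Depth must be paid for with larger ciphertexts, with successive bootstrappings, or with rounds of re-encryption by the client. Value iteration (VI) has depth at least proportional to the planning horizon.

Suh, Jang, Teranishi, and Tanaka [1] proposed relative-entropy-regularized RL (RERL) for this setting. Following Todorov [2], they showed that its VI is linear under two assumptions: deterministic transitions and no discounting. The companion article [3] describes both assumptions as critical. Linearity matters for depth as well, since a linear recursion can be shortened by repeated squaring.

This leaves open how large the class of efficient formulations is. Relative entropy might be one convenient regularizer among many [4], or it might be forced. Likewise, the two assumptions might be artifacts of one change of variables. Earlier work does not decide this. Linear solvability extends to a risk-sensitive criterion [5], and the closed form is lost under Tsallis regularization [6], but losing a closed form is not a lower bound. Papadimitriou and Tsitsiklis [7] showed that exactly solving Markov decision processes (MDPs) is P-complete and that deterministic MDPs are in NC. They considered neither regularization nor the limited accuracy of encrypted arithmetic.

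We give a complete classification. To a regularizer we attach a range of *temperatures*, which compare its curvature with that of entropy. Let $\kappa$ be the ratio of the highest to the lowest. The contributions are as follows.

- Depth $\kappa$ times a polylogarithm suffices, with logarithmically many bits of precision and any discount factor (Theorem 1). Relative entropy has $\kappa=1$, so discounted RERL is efficient even when the costs are polynomially larger than the regularization constant.
- Conversely, a deterministic regularized MDP can simulate any Boolean circuit of depth $\kappa$ divided by a polylogarithm (Theorem 2). High temperatures imitate chance, and low temperatures imitate free choice.
- Under a hypothesis on circuit depth, exactly three classes of regularizers are efficient (Theorem 3). The obstacle is not the $\min$ operation: the plain minimum is efficient, while the quadratic regularizer is not.

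The iteration behind Theorem 1 is a Bregman gradient method, analyzed by relative smoothness [8], [9]. Iterated relative-entropy problems also appear in [10]. The game behind Theorem 2 is the interactive proof of Goldwasser, Kalai, and Rothblum [11], which builds on [12], [13]. To our knowledge, the criterion, the construction of chance and choice from an arbitrary regularizer, and the classification are new.

*Notation:* The action set $\mathcal U$ has a fixed size $k$. Its probability simplex is $\mathcal P$, with vertices $e_u$, and $\mathcal P_\delta=\{p\in\mathcal P:\min_u p_u\ge\delta\}$. We write $H(p)=\sum_u p_u\log p_u$ for negative entropy, $\mathrm{KL}$ for relative entropy, and $\|\cdot\|$ for the infinity norm. Constants in $O(\cdot)$, $\lesssim$, $\asymp$, and $\mathrm{poly}(\cdot)$ may depend on the regularizer.

## II. PRELIMINARIES

### A. Fully Homomorphic Encryption - Circuit Model

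The server evaluates a circuit of additions, subtractions, multiplications, and complex conjugations on encrypted inputs and public constants. Its *size* is the number of gates. Its *depth* is the largest number of multiplications on a path. To model the errors of the CKKS cryptosystem [14], [1, Lemma 1], we let every input, constant, and gate output be perturbed by an arbitrary complex number of modulus at most $\eta$.

**Lemma 1.** *Let $f:[-Y,Y]^d\to\mathbb R$, with $d=O(1)$ and $Y\ge1$. Suppose that $Y$, $\sup|f|$, the Lipschitz constant of $f$, and $1/\epsilon$ are at most $\mathrm{poly}(n)$. Then a circuit of size $\mathrm{poly}(n)$ and depth $O(\log n)$ evaluates $f$ within $\epsilon$, with wire values and $1/\eta$ bounded by $\mathrm{poly}(n)$.*

*Proof:* Rescale the domain to $[0,1]^d$. The Bernstein polynomial of degree $M=2^j$ is $\mathbb E f(B_1/M,\dots,B_d/M)$, with independent $B_i\sim\mathrm{Bin}(M,x_i)$. It is within $\epsilon/2$ of $f(x)$ for some $M=\mathrm{poly}(n)$.

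The law of $B_i$ is obtained from $(1-x_i,x_i)$ by $j$ self-convolutions. These vectors have $\ell_1$ norm one, so each convolution turns an $\ell_1$ error $e\le1$ into at most $3e+O(M^2\eta)$. The final error is therefore $\mathrm{poly}(n)\eta$. ∎

We take the real part after each use of Lemma 1, so imaginary errors do not accumulate.

### B. Regularized Model-Based Reinforcement Learning

A model has $S$ states, a transition function $F(x,u)$, and costs $C(x,u)$. A *regularizer* is a lower semicontinuous convex function $\Omega:\mathcal P\to\mathbb R\cup\{\infty\}$, not identically $\infty$. Measuring costs in units of the regularization constant $\lambda$, VI with discount $\gamma\in(0,1]$ is

$$
V_0=0,\qquad V_{t+1}(x)=\varphi\big((C(x,u)+\gamma V_t(F(x,u)))_{u\in\mathcal U}\big),\tag{1}
$$

where $\varphi(y)=\min_{p\in\mathcal P}\{\langle p,y\rangle+\Omega(p)\}$. The map $\varphi$ is concave, monotone, and nonexpansive, and it commutes with adding a constant. We assume that every action has positive probability under some $p$ with $\Omega(p)<\infty$. Other actions can be deleted.

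RERL with default policy $b$ corresponds to $\Omega=\mathrm{KL}(\cdot\|b)$. A state-dependent $b$ can be absorbed into $C$. Infinite values of $\Omega$ model noise. For instance, suppose that the chosen action slips to a uniformly random one with probability $\epsilon$. Then $p$ is the law of the executed action, and $\Omega=\infty$ outside $\mathcal P_{\epsilon/k}$.

An instance with horizon $T$ has *size* $n$ if $S,T,\|C\|\le n$. The client encrypts the costs and the indicators of $F(x,u)=x'$, while $S,T,\gamma$ are public. A *scheme* is a family of circuits returning $V_T$ within $1/n$ under all admissible perturbations. This suffices for policy synthesis: the schemes for all $t\le T$ can run side by side, and acting greedily on $\epsilon$-accurate values loses at most $2T\epsilon$. Infinite-horizon discounted problems reduce to (1) by truncation.

We call $\Omega$ **efficient** if it has a scheme of size $\mathrm{poly}(n)$ and depth $(\log n)^{O(1)}$, with wire values and $1/\eta$ at most $2^{\mathrm{poly}(n)}$. Our constructions need only $\mathrm{poly}(n)$ for these last two quantities.

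The negative half of the classification uses the following hypothesis on Boolean circuits of bounded fan-in.

**(H)** For every $a$, some family of functions has circuits of polynomial size and polylogarithmic depth, but no circuit family of polynomial size and depth $O(\log^a N)$ computes it for infinitely many input lengths $N$.

This says that the nonuniform NC hierarchy does not collapse, even infinitely often. It is used only in Theorem 3.

## III. MAIN RESULTS: CLASSIFICATION OF REGULARIZERS

### A. Temperatures of a Regularizer

Define the Jensen gap

$$
J_f(p,q)=\tfrac12f(p)+\tfrac12f(q)-f\big(\tfrac{p+q}2\big).
$$

Then $J_H$ is the Jensen–Shannon divergence. Pinsker's inequality and $\mathrm{KL}\le\chi^2$ give

$$
\tfrac18\|p-q\|_1^2\le J_H(p,q)\le\sum_u\frac{(p_u-q_u)^2}{2(p_u+q_u)}\le2-2\sum_u\sqrt{p_uq_u}.\tag{2}
$$

Let $\Omega$ be finite and not affine. The *temperature* of a pair $p\ne q$ is $J_\Omega(p,q)/J_H(p,q)$. For small $\delta>0$, let $\tau_+(\delta)$ and $\tau_-(\delta)$ be the largest and smallest temperatures over $p,q\in\mathcal P_\delta$ with $\|p-q\|\ge\delta$. Put

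$$
\kappa(\delta)=\tau_+(\delta)/\tau_-(\delta)\in[1,\infty].
$$

This ratio can only grow as $\delta$ decreases. We call $\Omega$ **entropy-like** if it is finite and not affine, and there is a $c$ such that $\kappa(\delta)\le\log^c(1/\delta)$ for all small $\delta$.

A finite regularizer is continuous [15, Thm. 10.2], hence bounded. On $\mathcal P_\delta$ it therefore has subgradients of norm $O(1/\delta)$. Considering one fixed interior pair of positive temperature, and using (2), we obtain

$$
\tau_-(\delta)\lesssim1\lesssim\tau_+(\delta)\lesssim\delta^{-2}.\tag{3}
$$

### B. Encrypted Synthesis by Repeated Linear Solves

In this subsection, time runs forward. Given stage costs $c_t$, stage regularizers $\Omega_t$, and a terminal cost $W$, a policy $\pi$ costs

$$
\mathbb E^\pi\Big[\sum_{t<T}\big(c_t(x_t,u_t)+\Omega_t(\pi_t(x_t))\big)+W(x_T)\Big].
$$

If every $\Omega_t$ equals $\tau H$, this is the *linear problem* of [1], [2]:

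$$
z_T=e^{-W/\tau},\qquad z_t(x)=\sum_u e^{-c_t(x,u)/\tau}z_{t+1}(F(x,u)).\tag{4}
$$

Let $Q_t(x,u)=c_t(x,u)-\tau\log z_{t+1}(F(x,u))$. The optimal policy is $\pi^+_t(u|x)\propto e^{-Q_t(x,u)/\tau}$. For every $q\in\mathcal P$,

$$
\langle q,Q_t(x,\cdot)\rangle+\tau H(q)=-\tau\log z_t(x)+\tau\,\mathrm{KL}(q\|\pi_t^+(x)).
$$

Telescoping shows that any policy $\pi$ costs exactly

$$
-\tau\log z_0(x_0)+\tau\,\mathbb E^\pi\sum_{t<T}\mathrm{KL}\big(\pi_t(x_t)\,\|\,\pi_t^+(x_t)\big).\tag{5}
$$

**Lemma 2.** *Suppose that $S,T,\|c_t\|,\|W\|,\tau,1/\tau$ are at most $\mathrm{poly}(n)$. Then all $-\tau\log z_t$ and $Q_t$ can be computed to any accuracy $1/\mathrm{poly}(n)$ in size $\mathrm{poly}(n)$ and depth $O(\log^3n)$. The same holds for the values of the unregularized problem.*

*Proof:* Allow every transition $(x,u,x')$, with an extra cost $\Gamma$ if $x'\ne F(x,u)$. There are at most $(kS)^T$ paths, so some $\Gamma=\mathrm{poly}(n)$ makes the resulting change negligible.

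Now (4) is a product of positive matrices. Store each positive number $z$ as $-\tau\log z$, which stays polynomially bounded. Multiplication becomes addition. Addition becomes the nonexpansive map $(a,a')\mapsto-\tau\log(e^{-a/\tau}+e^{-a'/\tau})$, to which Lemma 1 applies.

Compute each matrix product by a balanced tree. There are $O(\log n)$ levels, each with $O(\log n)$ layers of this map. Each level at most doubles the inherited error, so errors grow by a factor $\mathrm{poly}(n)$ overall. Without regularization, use $\min(a,a')$ instead. ∎

We next approximate a general regularizer by $\tau H$ plus a linear correction. For large $n$, set

$$
\delta=n^{-5},\qquad\tau=\tau_+(\delta^2),\qquad\mu=\tfrac12\tau_-(\delta^2),\qquad p^\delta=(1-k\delta)p+\delta\mathbf 1 .
$$

For stages with $\gamma^t\ge1/2$, define

$$
\Omega_t(p)=\gamma^t\Omega(p^\delta)+\mu\big(H(p)-H(p^\delta)\big).\tag{6}
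$$

**Lemma 3.** *Suppose that $\kappa(\delta^2)\le n$. There are maps $\ell_t:\mathcal P\to\mathbb R^k$, with norms and Lipschitz constants $\mathrm{poly}(n)$, such that for all $\pi,q\in\mathcal P$,*

$$
-\zeta\le\tau H(q)+\langle\ell_t(\pi),q\rangle-\Omega_t(q)\le(\tau-\mu)\mathrm{KL}(q\|\pi)+\zeta,\tag{7}
$$

*where $\zeta=O(n\delta)$.*

*Proof:* By (3), $\mu=O(1)$ and $\tau=O(n)$. On $\mathcal P_\delta$, the functions $\gamma^t\Omega-\mu H$ and $\tau H-\gamma^t\Omega$ have Jensen gaps at least $-O(\delta)$. Indeed, the gaps are nonnegative for pairs at distance at least $\delta^2$, and for closer pairs both $J_\Omega$ and $J_H$ are $O(\delta)$.

Differentiating twice shows that $H(p)-H(p^\delta)$ is convex. Moreover,

$$
\begin{aligned}
(\Omega_t-\mu H)(p)&=(\gamma^t\Omega-\mu H)(p^\delta),\\
(\tau H-\Omega_t)(p)&=(\tau H-\gamma^t\Omega)(p^\delta)+(\tau-\mu)\big(H(p)-H(p^\delta)\big).
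\end{aligned}
$$

So both left-hand sides have Jensen gaps at least $-O(\delta)$ on all of $\mathcal P$.

A bounded function with this property is within $O(\delta)$ of a convex function (cf. [16]). To see this, let $e$ be its supremal excess over a chord. Every point of a segment is the midpoint of an endpoint and another point of the segment, so $e\le e/2+O(\delta)$. Carathéodory's theorem then bounds the excess over the convex envelope by $O(\delta)$.

Fix $\pi'\in\mathcal P$ and consider

$$
f_1=\Omega_t-\tau H,\qquad f_2=\Omega_t-\mu H-(\tau-\mu)\langle\log\pi'^{\delta},\cdot\rangle.
$$

Up to $O(\delta)$, $f_1$ is concave and $f_2$ is convex. Also, $f_2-f_1=(\tau-\mu)\mathrm{KL}(\cdot\|\pi'^\delta)\ge0$. By separation [15, Thm. 31.1], some vector $\ell$ satisfies

$$
f_1-O(\delta)\le\langle\ell,\cdot\rangle\le f_2+O(\delta)\quad\text{on }\mathcal P.
$$

Evaluating at the vertices gives $\|\ell\|=O(n\log n)$.

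If $\|\pi-\pi'\|\le\delta$, then $\pi'^\delta\ge(1-k\delta)\pi$, so $\mathrm{KL}(q\|\pi'^\delta)\le\mathrm{KL}(q\|\pi)+O(\delta)$. Thus $\ell$ satisfies (7) for all such $\pi$. Finally, choose one $\ell$ for each $\pi'$ in a $\delta/2$-net of polynomial size, and average them with weights proportional to $\max\{0,\delta-\|\pi-\pi'\|\}$. Averaging preserves (7) and gives the Lipschitz bound. ∎

The algorithm starts from the uniform policy $\pi^0$. Given $\pi^j$, it solves the linear problem with costs

$$
c_t(x,\cdot)=\gamma^tC(x,\cdot)+\ell_t(\pi^j_t(x)),\tag{8}
$$

and takes the optimal policy of that problem as $\pi^{j+1}$.

**Theorem 1.** *Every finite, nonaffine regularizer has a scheme of size $\mathrm{poly}(n)$ and depth*

$$
O\big(\kappa(n^{-10})\log^5n\big),
$$

*uniformly in $\gamma\in(0,1]$, with wire values and $1/\eta$ bounded by $\mathrm{poly}(n)$.*

*Proof:* Write $\kappa=\kappa(n^{-10})$. If $\kappa>n$, apply Lemma 1 to each step of (1). Assume now that $\kappa\le n$.

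Cut the horizon into blocks of length $T'$, the least integer with $\gamma^{T'}<1/2$. The last block may be shorter, and for $\gamma=1$ there is one block. All values are $O(n^2)$, so discarding all but the first $O(\log n)$ blocks causes an error $O(n^{-2})$. We solve the remaining blocks from last to first. The output of a block, multiplied by $\gamma^{T'}$, is the terminal cost of the preceding block. By nonexpansiveness, it suffices to solve each block within $O(n^{-2})$.

Inside a block, the stage costs are $\gamma^tC$ and the regularizers are $\gamma^t\Omega$, with $\gamma^t\ge1/2$. We have $\|p^\delta-p\|=O(\delta)$ and $|H(p^\delta)-H(p)|=O(\delta\log n)$. Convexity gives $\Omega(p^\delta)\le\Omega(p)+O(\delta)$. Replacing $\gamma^t\Omega$ by $\Omega_t$ therefore changes each backup by $O(n^2\delta)$, and the value by $O(n^{-2})$.

Fix an initial state. Let $\pi^*$ and $V^*$ be an optimal policy and the optimal value for the regularizers $\Omega_t$, and put

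$$
K_j=\mathbb E^{\pi^*}\sum_t\mathrm{KL}\big(\pi_t^*(x_t)\,\|\,\pi_t^j(x_t)\big).
$$

Let $\widetilde V_j$ be the optimal value of the linear problem (8). The left inequality in (7) gives $\widetilde V_j\ge V^*-n\zeta$. Evaluating $\pi^*$ in that problem, by (5) and the right inequality in (7), gives

$$
\widetilde V_j+\tau K_{j+1}\le V^*+(\tau-\mu)K_j+n\zeta .
$$

Since $\mu/\tau=1/(2\kappa)$, it follows that

$$
\tau K_{j+1}\le\Big(1-\frac1{2\kappa}\Big)\tau K_j+2n\zeta,\qquad|\widetilde V_j-V^*|\le\tau K_j+n\zeta.\tag{9}
$$

As $K_0\le n\log k$, the error after $O(\kappa\log n)$ iterations is $O(\kappa n^2\delta)=O(n^{-2})$.

It remains to account for encryption errors. The circuit passes only the table of corrections from one iteration to the next. Define $\pi^{j+1}$ as the exact optimal policy for the real table actually received. The next correction $\ell_t(\pi_t^{j+1}(x))$ is a $\mathrm{poly}(n)$-Lipschitz function of the $k$ numbers $Q_t(x,\cdot)$. Lemmas 1 and 2 compute it within $\delta$ in depth $O(\log^3n)$. The computed table is thus polynomially bounded and satisfies (7) with $\zeta+\delta$ in place of $\zeta$, so (9) still applies.

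Multiplying the number of blocks, the number of iterations, and the depth per iteration proves the claim. ∎

### C. Simulating Circuits with Two Temperatures

From now on, $\gamma=1$. A *gadget* is an acyclic model with one entrance and two exits. Its *complexity* is the larger of its number of states and its largest absolute cost. Let $G(a_0,a_1)$ be its entrance value when the exits have values $a_0,a_1$. We shift the entrance costs so that $G(0,0)=0$. Then $G$ is concave, commutes with adding a constant, and lies between $\min_i a_i$ and $\max_i a_i$.

We need two kinds of gadgets, defined by inequalities on $[0,\Lambda]^2$:

- a *switch with toll $\theta$* has $G(a_0,a_1)\le\min_i a_i+\theta$;
- a *$\Lambda$-coin* has $G(a_0,a_1)\ge\frac34\min_i a_i+\frac14\max_i a_i$.

In both constructions, the state records how often each action has been drawn. A gadget lasting $L$ steps therefore has $\mathrm{poly}(L)$ states.

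**Lemma 4.** *Let $\Lambda>0$, and let $\delta$ be small. If $\Omega$ is finite at two distinct points, there is a switch of complexity $\mathrm{poly}(1/\delta)$ with toll $O(\log(1/\delta))+\delta\Lambda$. If $\Omega$ is finite and nonaffine, the toll can be made $6\tau_-(\delta)\log(1/\delta)+\delta\Lambda$.*

*Proof:* Take $p\ne q$ at which $\Omega$ is finite, and a vector $y$. For $L=\lceil2\log(1/\delta)/J_H(p,q)\rceil$ steps, charge $y_u-\varphi(y)$ for action $u$. Playing a distribution $p'$ then costs $\rho(p')=\langle y,p'\rangle+\Omega(p')-\varphi(y)$ per step. This has minimum zero, so $G(0,0)=0$.

Leave by exit 0 if the drawn actions are at least as likely under $p$ as under $q$, and otherwise by exit 1. Playing $p$ throughout selects exit 0, and playing $q$ selects exit 1. By (2), each error probability is at most $(\sum_u\sqrt{p_uq_u})^L\le\delta$. The toll is thus at most $L\max\{\rho(p),\rho(q)\}+\delta\Lambda$.

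For the first claim, fix $p,q$ and take $y=0$. For the second, take a pair attaining $\tau_-(\delta)$, and let $-y$ be a subgradient at its midpoint. Then $\rho(p)+\rho(q)=2J_\Omega(p,q)=2\tau_-(\delta)J_H(p,q)$. ∎

A coin is built from a random walk whose drift is expensive to change.

**Lemma 5.** *Let $\Omega(m)<\infty$, $\langle g,m\rangle=0$, and $\sigma^2=\sum_um_ug_u^2>0$. Suppose that for some $v\in\mathbb R^k$ and $w\ge0$,*

$$
\Omega(p)\ge\Omega(m)+\langle v,p-m\rangle+|\langle g,p\rangle|-w\qquad\text{for all }p\in\mathcal P.\tag{10}
$$

*If $\|g\|\le\Lambda$ and $2400\Lambda w\le\sigma^2$, then there is a $\Lambda$-coin of complexity polynomial in $\Lambda/\sigma$, $\Lambda$, $\|v\|$, and $|\Omega(m)|$.*

*Proof:* Charge $\langle v,m\rangle-v_u-\Omega(m)$ for action $u$. Playing $m$ is then free, and playing $p$ costs at least $|\langle g,p\rangle|-w$.

Let $X$ be the sum of $g_u$ over the actions drawn. Leave by exit 0 once $X\le-\Lambda$, and by exit 1 once $X\ge\Lambda$. If neither happens within $L=\lceil96\Lambda^2/\sigma^2\rceil$ steps, charge $\Lambda$ and leave by exit 0. At departure, $|X|\le2\Lambda$. Since $\sigma\le\Lambda$, we also have $Lw\le\Lambda/24$.

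Let $G_0$ be the value before normalization. Under $m$, optional stopping bounds the expected duration by $4\Lambda^2/\sigma^2$. The time limit is therefore reached with probability at most $1/24$, which gives $|G_0(0,0)|\le\Lambda/24$.

With exit values $(0,\Lambda)$, the payment at departure is always at least $(X+\Lambda)/3$. Under any policy, $\mathbb EX=\mathbb E\sum_t\langle g,p_t\rangle$. Its total cost is therefore at least

$$
\frac\Lambda3+\frac13\mathbb E\sum_t\langle g,p_t\rangle+\mathbb E\sum_t|\langle g,p_t\rangle|-Lw\ \ge\ \frac\Lambda3-\frac\Lambda{24}.
$$

Hence $G(0,\Lambda)\ge\Lambda/4$. Replacing $X$ by $-X$ gives $G(\Lambda,0)\ge\Lambda/4$. Concavity and translation by constants finish the proof. ∎

Call $v$ a *$w$-subgradient* at $m$ if $\Omega(p)\ge\Omega(m)+\langle v,p-m\rangle-w$ for all $p$. Any two $w$-subgradients give (10). One takes $v$ to be their mean and $g$ to be half their difference, shifted by a constant so that $\langle g,m\rangle=0$.

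**Lemma 6.**

*(a) If $\Omega$ is finite and nonaffine, then for all small $\delta$ there is a $\Lambda$-coin of complexity $\mathrm{poly}(1/\delta)$ with $\Lambda=10^{-4}\tau_+(\delta)$.*

*(b) If $\Omega$ takes the value $\infty$, then for arbitrarily large $t$ there is a $\Lambda$-coin of complexity $\mathrm{poly}(t)$ with $\Lambda\asymp t$.*

*Proof:* (a) Let $p,q$ attain $\tau=\tau_+(\delta)$. Divide their segment into $2\lceil\delta^{-2}\rceil$ equal steps $\xi$. The gap $J_f(p,q)$ is a positive combination of the second differences of $f$ on this grid, with weights independent of $f$. So some grid point $m$ satisfies

$$
\begin{aligned}
\Omega(m+\xi)-2\Omega(m)+\Omega(m-\xi)&\ge\tau\big(H(m+\xi)-2H(m)+H(m-\xi)\big)\\
&\ge\tau\chi^2,
\end{aligned}
$$

where $\chi^2=\sum_u\xi_u^2/m_u$. The last step uses convexity of $1/x$. Note that $\delta^3\lesssim\chi\lesssim\delta^{3/2}$.

Take subgradients $v_0,v_\pm$ of norm $O(1/\delta)$ at $m$ and $m\pm\xi$. Put $w'=\langle v_+-v_-,\xi\rangle$, which is at least the second difference above, hence at least $\tau\chi^2$. Convexity along the segment gives $\Omega(m\pm\xi)\ge\Omega(m)\pm\langle v_\mp,\xi\rangle$. Thus both $v_\pm$ are $w'$-subgradients at $m$.

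Let $\sigma'$ be the standard deviation of $(v_+-v_-)/2$ under $m$. Cauchy–Schwarz gives $w'\le2\sigma'\chi$, so $\vartheta=\tau\chi/(2\sigma')\le1$. The vectors $(1-\vartheta)v_0+\vartheta v_\pm$ are $\vartheta w'$-subgradients at $m$. They give (10) with

$$
\sigma=\tau\chi/2,\qquad w=\tau\chi^2,\qquad\|g\|\le\sigma/\sqrt\delta=O(\tau\delta).
$$

Lemma 5 now applies with $\Lambda=10^{-4}\tau$.

(b) By convexity, $\Omega(e_i)=\infty$ for some $i$. Let $\iota=\mathbf 1-e_i$ and $f(t)=\varphi(t\iota)$. Let $m_t$ attain this minimum, and put $\varrho(t)=\langle\iota,m_t\rangle$. Then $\varrho$ is nonincreasing and $f(t)=f(0)+\int_0^t\varrho$.

We have $f(t)\to\infty$. Otherwise $m_t\to e_i$ with $\Omega(m_t)$ bounded, contradicting lower semicontinuity. Also, comparison with a fixed feasible distribution that uses action $i$ shows that $1-\varrho(t)\gtrsim1$ for large $t$.

Since $\int_0^\infty\varrho=\infty$, the sequence $4^j\varrho(2^j)$ is unbounded. Its record values give arbitrarily large integers $t$ with

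$$
\varrho(2t)\ge\max\{\varrho(t)/4,\ t^{-2}\}.
$$

Some integer $t_1\in[t,2t)$ satisfies $\varrho(t_1)-\varrho(t_1+1)\le\varrho(t)/t$. This is at most $w:=4\varrho(t_1)/t$.

At $m=m_{t_1}$, the vector $-t_1\iota$ is a subgradient. The vector $-(t_1+1)\iota$ is a $w$-subgradient, because

$$
f(t_1+1)\ge f(t_1)+\varrho(t_1+1)\ge\Omega(m)+(t_1+1)\varrho(t_1)-w.
$$

These give (10) with $\|g\|\le1/2$ and $\sigma^2=\varrho(t_1)(1-\varrho(t_1))/4$. Hence $\sigma^2/w\gtrsim t$ and $\sigma\gtrsim1/t$, while $\|v\|$ and $|\Omega(m)|$ are $O(t)$. Apply Lemma 5. ∎

We say that $\Omega$ *simulates* $(s,D)$ if every Boolean circuit of size at most $s$ and depth at most $D$ has an instance of (1) with the following properties.

1. Its size satisfies $\log n=O\big(\log s\cdot\log(D\log s)/\log\log s\big)$.
2. Only costs depend on the circuit's input. Each depends on a single bit, computable in size $\mathrm{poly}(s)$ and depth $O(\log s)$.
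3. For some $\Lambda\gtrsim1$, the value at a fixed state is at most $\Lambda/4$ if the circuit outputs 1, and at least $\Lambda/2$ otherwise.

Thus $n$ is polynomial in $s$ when $D$ is polylogarithmic, and quasi-polynomial for all $D\le s$.

**Theorem 2.**

*(a) If $\Omega$ is finite and nonaffine, there is a $c>0$ such that it simulates $(s,D)$ for all large $s$ and all*

$$
D\le\min\{s,\ c\,\kappa(s^{-2})/\log^4s\}.
$$

*(b) If $\Omega$ takes the value $\infty$ and is finite at two distinct points, it simulates $(s,D)$ for infinitely many $s$ and all $D\le s$.*

*Proof:* Apply Lemmas 4 and 6 with $\delta=s^{-2}$, taking $s=\lfloor\sqrt t\rfloor$ in case (b). We obtain a $\Lambda$-coin and a switch of complexity $\mathrm{poly}(s)$, with $\Lambda\gtrsim1$ and

$$
\theta/\Lambda\le c'/(D\log^3s),\tag{11}
$$

where the constant $c'$ is as small as we wish. We use them to implement the game of [11].

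*Arithmetization.* Convert the circuit into $O(D)$ layers of $O(s)$ NAND gates. Let $h=\lceil\sqrt{\log s}\rceil$, and fix an $h$-element subset $B$ of the field $\mathbb F$ with $2^\nu$ elements. Index each layer by $B^r$, where $r=O(\log s/\log\log s)$.

Let $f_i:\mathbb F^r\to\mathbb F$ be the polynomial of individual degrees below $h$ that extends the values of layer $i$. Let $\omega_i(z,y,y')$ similarly extend the indicator that gate $z$ reads gates $y,y'$. Then

$$
f_i(z)=\sum_{y,y'\in B^r}\omega_i(z,y,y')\big(1-f_{i-1}(y)f_{i-1}(y')\big),\tag{12}
$$

because both sides have individual degrees below $h$ in $z$ and agree on $B^r$.

*The game.* It starts from the claim that the output gate equals 1. A claim $f_i(z)=\alpha$ is reduced to a claim on layer $i-1$ as follows. Any failed check leads to rejection.

1. The $2r$ summation variables in (12) are fixed one at a time. In each round, the controller names a polynomial $P$ of degree below $2h$. Its sum over $B$ must equal the claimed partial sum. A challenge $e\in\mathbb F$ is substituted for the variable, and $P(e)$ becomes the claimed value of the remaining sum.
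2. Now $y,y'\in\mathbb F^r$ are fixed. The controller claims values $\beta=f_{i-1}(y)$ and $\beta'=f_{i-1}(y')$. The number $\omega_i(z,y,y')(1-\beta\beta')$ must equal the last claimed value.
3. For $j=1,\dots,r$, the controller names polynomials $P,P'$ of degree below $h$ with $P(y_j)=\beta$ and $P'(y_j')=\beta'$. A challenge $e$ replaces both $y_j$ and $y_j'$, and $(\beta,\beta')$ becomes $(P(e),P'(e))$. At the end $y=y'$, and $\beta=\beta'$ is checked. The new claim is $f_{i-1}(y)=\beta$.

A claim on $f_0$ is accepted if true and rejected otherwise. There are $R=O(Dr)$ rounds.

Call a position true if all its current claims are true. From a true position, the correct univariate restrictions or values pass the check, and every successor is true. From a false position, every message that passes the check differs from the correct one. Distinct polynomials of degree below $2h$ agree at fewer than $2h$ points, so at most $2h$ challenges lead to a true position.

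*The model.* Make each position a state. Select the message bit by bit through a binary tree of switches, of depth at most $2h\nu$. Select the challenge through a binary tree of coins, of depth $\nu$.

Accepting and rejecting states lead to an absorbing state. Give all actions cost $\Lambda-\varphi(0)$ at rejecting states, and cost $-\varphi(0)$ at accepting and absorbing states. Their values are then $\Lambda$ and $0$, respectively. Take $T$ larger than the length of every path to absorption. The values of all positions and tree nodes lie in $[0,\Lambda]$.

By the coin inequality, the root value of a coin tree is at least an average of its leaf values in which each weight is at most $(3/4)^\nu$. It is also at most the largest leaf value. The root value of a switch tree lies between the smallest leaf value and that value plus $2h\nu\theta$. Induction on the number $j$ of remaining rounds gives

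$$
V(\text{true position})\le2jh\nu\theta,\qquad V(\text{false position})\ge\Lambda\big(1-2jh(3/4)^\nu\big).
$$

Choose $\nu=O(\log(D\log s))$ so that $2Rh(3/4)^\nu\le1/2$. This also ensures $2^\nu\ge h$. Since $Rh\nu=O(D\log^3s)$, (11) yields property 3.

A state stores a round number, $O(r+h)$ field elements, and a gadget state. This gives property 1. The input enters only through the tests $f_0(z)=\alpha$, each a conjunction of $\nu$ parity checks on the input bits. This gives property 2. ∎

### D. The Classification

**Theorem 3.** *A regularizer $\Omega$ is efficient in each of the following cases:*

1. *$\Omega$ is affine;*
2. *$\Omega$ is finite at exactly one point;*
3. *$\Omega$ is entropy-like.*

*Under (H), no other regularizer is efficient.*

*Proof:* In case 1, absorb $\Omega$ into the costs and apply the unregularized part of Lemma 2 with $c_t=\gamma^tC$. In case 2, (1) is an affine recursion whose matrix is $\gamma$ times a stochastic matrix. Repeated squaring evaluates it in depth $O(\log n)$ with polynomial error growth. Case 3 is Theorem 1.

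Now let $\Omega$ be any other regularizer, and suppose it has an efficient scheme of depth $O(\log^an)$.

We first convert the scheme to a Boolean circuit. Round inputs, constants, and products to a binary grid finer than $\eta/2$, and perform the other operations exactly. This is an admissible perturbation, and all numbers have $\mathrm{poly}(n)$ bits. The output, and each operand of a multiplication, is a fixed integer combination of inputs, constants, earlier products, and their conjugates. Its coefficients also have $\mathrm{poly}(n)$ bits. Integer multiplication and iterated addition have polynomial-size circuits of logarithmic depth [17]. The resulting Boolean circuit therefore has size $\mathrm{poly}(n)$ and depth $O(\log^{a+1}n)$.

For every $a'$, there are infinitely many $s$ for which $\Omega$ simulates $(s,\log^{a'}s)$. If $\Omega$ is finite, this follows from Theorem 2(a), because $\kappa$ is monotone and has no polylogarithmic bound. Otherwise it follows from Theorem 2(b). In both cases $n=\mathrm{poly}(s)$.

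Compute the input-dependent costs, run the converted scheme, and compare its output with $3\Lambda/8$. For these $s$, every circuit of size $s$ and depth $\log^{a'}s$ thus has an equivalent circuit of polynomial size and depth $O(\log^{a+1}s)$. For a circuit family of size $N^c$, apply this at the lengths $N=\lfloor s^{1/c}\rfloor$. Since $a$ does not depend on the family, this contradicts (H). ∎

## IV. EXAMPLES

For discounted RERL, the corrections can be written explicitly. In the units of [1], a block with $\gamma^t\ge1/2$ is solved by repeating the linear recursion

$$
z_t(x)=\sum_u\pi_t^j(u|x)^{1-\gamma^t}\Big(b(u|x)e^{-C(x,u)/\lambda}\Big)^{\gamma^t}z_{t+1}(F(x,u)),
$$

with $\pi^{j+1}_t(\cdot|x)$ proportional to the summands. Indeed, for $\Omega_t=\gamma^tH$, the correction $\ell_t(\pi)=-(1-\gamma^t)\log\pi$ satisfies (7) with $\tau=1$, $\mu=1/2$, and $\zeta=0$. By (9), each exact solve at least halves $K_j$, whatever the costs and $\lambda$.

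For a twice differentiable regularizer, the temperature of a pair is a weighted mean, along its segment, of

$$
\frac{\xi^\top\nabla^2\Omega(p)\,\xi}{\sum_u\xi_u^2/p_u},
$$

where $\xi$ is the direction of the segment. This gives the first three rows of Table I. For example, the Hessian of $J_H(\cdot,b)$ is diagonal with entries $b_u/(2p_u(p_u+b_u))$.

For the Tsallis regularizer $\sum_up_u^\alpha/(\alpha(\alpha-1))$, move mass $\delta$ from an action of constant probability to one of probability $\delta$. The temperature is of order $\delta^{\alpha-1}+\delta$. The same calculation covers the $\alpha$-divergences, including $\chi^2$ and squared Hellinger distance. Total variation is piecewise affine, so it has $\tau_-=0$.

**TABLE I.** Classification for $k\ge2$ and a fixed positive $b$. Negative entries assume (H).

| Formulation | $\kappa(\delta)$ | Efficient |
|---|---|---|
| Relative entropy, any discount | $1$ | yes |
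| Jensen–Shannon divergence from $b$ | $\le2/\min_ub_u$ | yes |
| Relative entropy plus $a\sum_u(p_u-b_u)^2$, $a\ge0$ | $\le1+2a$ | yes |
| No regularization, deterministic transitions | affine case | yes |
| Tsallis or $\alpha$-divergence, $0<\alpha\ne1$ | $\gtrsim\delta^{-\min(\lvert\alpha-1\rvert,1)}$ | no |
| Total variation from $b$ | $\infty$ | no |
| Reverse relative entropy, or $\alpha<0$ | infinite at vertices | no |
| Relative entropy with fixed slip probability in $(0,1)$ | infinite at vertices | no |

For the last four rows, Theorem 2 gives a stronger consequence. An efficient scheme would give *every* circuit of size $s$ an equivalent of depth $(\log s)^{O(1)}$. This holds for all large $s$ in the Tsallis and total variation rows, and for infinitely many $s$ in the last two rows.

## V. CONCLUSION

We classified the convex regularizers that permit encrypted policy synthesis in polylogarithmic depth. Apart from shortest paths and policy evaluation, they are those whose curvature matches that of entropy up to polylogarithmic factors. Of the two assumptions in [1], the absence of discounting can be dropped, while determinism cannot be relaxed even to a small fixed slip probability.

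The algorithms and reductions are unconditional, and the impossibility statements rest on (H). The results are asymptotic: the polynomial sizes are large, and we have not implemented the schemes. Reducing these sizes, and classifying regularizers whose action sets grow with the model, remain open.

## REFERENCES

[1] J. Suh, Y. Jang, K. Teranishi, and T. Tanaka, "Relative entropy regularized reinforcement learning for efficient encrypted policy synthesis," *IEEE Control Syst. Lett.*, 2025.

[2] E. Todorov, "Efficient computation of optimal actions," *Proc. Nat. Acad. Sci.*, vol. 106, no. 28, 2009.

[3] J. Suh and T. Tanaka, "Efficient implementation of reinforcement learning over homomorphic encryption," arXiv:2504.09335, 2025.

[4] M. Geist, B. Scherrer, and O. Pietquin, "A theory of regularized Markov decision processes," in *Proc. ICML*, 2019.

[5] K. Dvijotham and E. Todorov, "A unifying framework for linearly solvable control," in *Proc. UAI*, 2011.

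[6] Y. Hashizume, K. Oishi, S. Yamanaka, and K. Kashima, "Tsallis entropy regularization for linear quadratic regulator and Kullback-Leibler control," arXiv:2403.01805, 2024.

[7] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of Markov decision processes," *Math. Oper. Res.*, vol. 12, no. 3, 1987.

[8] H. H. Bauschke, J. Bolte, and M. Teboulle, "A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications," *Math. Oper. Res.*, vol. 42, no. 2, 2017.

[9] H. Lu, R. M. Freund, and Y. Nesterov, "Relatively smooth convex optimization by first-order methods, and applications," *SIAM J. Optim.*, vol. 28, no. 1, 2018.

[10] A. Bhole, M. Mahmoudi Filabadi, G. Crevecoeur, and T. Lefebvre, "Unifying entropy regularization in optimal control: From and back to classical objectives via iterated soft policies and path integral solutions," arXiv:2512.06109, 2025.

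[11] S. Goldwasser, Y. T. Kalai, and G. N. Rothblum, "Delegating computation: Interactive proofs for muggles," *J. ACM*, vol. 62, no. 4, 2015.

[12] C. Lund, L. Fortnow, H. Karloff, and N. Nisan, "Algebraic methods for interactive proof systems," *J. ACM*, vol. 39, no. 4, 1992.

[13] L. Fortnow and C. Lund, "Interactive proof systems and alternating time-space complexity," *Theoret. Comput. Sci.*, vol. 113, no. 1, 1993.

[14] J. H. Cheon, A. Kim, M. Kim, and Y. Song, "Homomorphic encryption for arithmetic of approximate numbers," in *Proc. ASIACRYPT*, 2017.

[15] R. T. Rockafellar, *Convex Analysis*. Princeton Univ. Press, 1970.

[16] D. H. Hyers and S. M. Ulam, "Approximately convex functions," *Proc. Amer. Math. Soc.*, vol. 3, 1952.

[17] H. Vollmer, *Introduction to Circuit Complexity*. Springer, 1999.
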